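# Best Paths in Quantum Networks with Mixed Noise: A Tight Quasi-Polynomial Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantum networks route fragile states over links whose noise differs in kind as well as in strength. Algorithms that learn the best path estimate the links and then call Dijkstra's algorithm, which is correct when all links have the same kind of noise. This paper determines the complexity of that call when they do not. We consider depolarizing, dephasing, bit flip and amplitude damping links joined by ideal repeaters that do not twirl. The objective is either fidelity or the BB84 secret key fraction. Assuming the Exponential Time Hypothesis (ETH), we prove that mixing *any two* of these models makes it impossible to find the best path among $L$ links in time $L^{o(\log L)}$. This holds even if the network is planar and every parameter is known. All four models together can be handled in time $L^{O(\log L)}$, times a polynomial in the number of bits of precision. Additive accuracy $\Delta$ can be reached in time $\mathrm{poly}(L,1/\Delta)$, and under ETH some power of $1/\Delta$ is unavoidable. The same proof shows that, under ETH, the 2006 quasi-polynomial algorithm for the most reliable route with Gaussian delays is optimal up to the constant in its exponent.

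## I. Introduction

A quantum network carries qubits between distant nodes over a sequence of noisy links [2]. Applications such as quantum key distribution (QKD) need a path on which little noise accumulates, so path selection is one of the network's basic tasks [3].

Wang et al. [1] showed how to learn the best path from link-level or path-level benchmarks. Both of their algorithms rest on a subroutine, `BestPath`, that returns the best path for given link parameters. In their model the depolarizing parameters of the links multiply along a path, so Dijkstra's algorithm implements the subroutine. Their experiments use four noise models, one at a time.

A network built from different hardware can contain several kinds of noise at once. Suppose that a first hop offers a dephasing link and a bit flip link of equal fidelity. If the second hop is dephasing, the dephasing link gives the higher end-to-end fidelity. If the second hop is a bit flip link, the order reverses. The best prefix thus depends on what follows it, and Dijkstra's algorithm no longer applies.

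One might expect the problem either to have another polynomial-time algorithm or to be NP-hard. We show that, under ETH, neither is true. Throughout, repeaters are ideal and do not twirl the links.

The contributions of this paper are as follows:

- We prove, under ETH, that any two of the four noise models rule out running time $L^{o(\log L)}$, for both fidelity and secret key fraction (SKF). The hard networks are planar, and their best path has fidelity above $0.99$ (Section V). This is our main result.
- We adapt known parametric methods to obtain a matching $L^{O(\log L)}$ algorithm for arbitrary mixtures. It is exact for fidelity, and its time is polynomial in the number of bits of accuracy for SKF (Section IV).
- We show that a path of additive error $\Delta$ can still be learned from link-level measurements with $\mathrm{poly}(L,1/\Delta)$ link uses and time (Section VI-A). The lower bound therefore concerns exact and high-precision routing.
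- We settle, under ETH, the exact complexity of the Gaussian stochastic shortest path problem of Nikolova et al. [9], which to our knowledge has been open since 2006 (Section VI-B).

## II. Background

### A. Quantum Noise

A qubit channel acts on Bloch vectors by an affine map [6]. We consider channels whose linear part is diagonal, with entries $\lambda_X,\lambda_Y,\lambda_Z\in(0,1]$. We call $\theta_j=-\ln\lambda_j$ the *exponents* of the channel.

In each standard noise model the exponent vector is $\boldsymbol\theta=a\boldsymbol v$, where $a\ge0$ is the strength and $\boldsymbol v$ is fixed.

| Model | $\boldsymbol v=(v_X,v_Y,v_Z)$ |
|---|---|
| Depolarizing | $(1,1,1)$ |
| Dephasing | $(1,1,0)$ |
| Bit flip | $(0,1,1)$ |
| Amplitude damping | $(1,1,2)$ |

Network benchmarking [5] twirls a channel and reports $p=(\lambda_X+\lambda_Y+\lambda_Z)/3$. If every link is twirled during transmission, these numbers multiply along a path. Doing so requires capable switches and changes the path channels, so we study the links as they are.

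### B. Exponential Time Hypothesis

ETH [8] asserts that, for some constant $c_0>0$, no deterministic algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$. Our reduction is deterministic. It therefore also applies to randomized or quantum algorithms under the corresponding versions of the hypothesis.

## III. Model

### A. Network Model Parameters

The network is a directed or undirected graph with $L$ links, a source and a destination. Link $\ell$ is described by three rationals $\lambda_{\ell,j}\in(0,1]$ of at most $B$ bits each.

Let $\mathcal L(k)$ be the set of links of a simple source–destination path $k$. Linear parts multiply under composition, so

$$\boldsymbol\theta(k)=\sum_{\ell\in\mathcal L(k)}\boldsymbol\theta_\ell .$$

### B. Fidelity and Secret Key Fraction

The average fidelity of a channel with exponents $\boldsymbol\theta$ is

$$f(\boldsymbol\theta)=\tfrac12+\tfrac16\left(e^{-\theta_X}+e^{-\theta_Y}+e^{-\theta_Z}\right). \tag{1}$$

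Its BB84 error rates are $(1-\lambda_X)/2$ and $(1-\lambda_Z)/2$. With $h$ the binary entropy, the SKF [7] is

$$u(\boldsymbol\theta)=g(\theta_X)+g(\theta_Z)-1, \tag{2}$$

where

$$g(\theta)=1-h\Big(\frac{1-e^{-\theta}}2\Big)=\frac1{\ln2}\sum_{q\ge1}\frac{e^{-2q\theta}}{2q(2q-1)}.$$

We write $\Phi$ for either objective and use two properties.

**(P1)** $\Phi$ is a constant plus a sum of decreasing functions of single exponents, including $\theta_X$ and $\theta_Z$. Each summand is smooth with positive second derivative on $(0,\infty)$.

**(P2)** If every $\lambda_j$ changes by at most $\xi\le1$, then $\Phi$ changes by at most $2h(\xi/2)\le3\sqrt\xi$.

The first is visible in (1) and (2). The second follows from $|h(p)-h(p')|\le h(|p-p'|)$ for $p,p'\in[0,1/2]$, together with $h(p)\le2\sqrt p$.

### C. Problem Formulation

For $\Delta\in(0,1)$, a path $k$ is *$\Delta$-optimal* if $\Phi(\boldsymbol\theta(k))\ge\max_{k'}\Phi(\boldsymbol\theta(k'))-\Delta$. The task is to find such a path, given the network and $\Delta$.

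If all links follow one noise model, $\Phi$ decreases with the total strength. Dijkstra's algorithm then finds the exact best path.

## IV. An Algorithm for Mixed Noise

This section presents the upper bound. It combines convex maximization over paths [9] with the counting argument of [10], [14].

### A. Algorithm Design

Since $\Phi$ is convex, some best path is a shortest path for the link lengths $\boldsymbol\mu\cdot\boldsymbol\theta_\ell$, for a suitable $\boldsymbol\mu$ in the triangle

$$\Sigma=\{\boldsymbol\mu\ge0:\mu_X+\mu_Y+\mu_Z=1\}.$$

Algorithm 1 solves the shortest path problem for all $\boldsymbol\mu$ at once. It maintains a subdivision of $\Sigma$ into convex polygons. Each polygon stores one walk for every pair of nodes that can be joined within the current number of hops.

> **Algorithm 1: Best Path under Mixed Noise**
>
> **Input:** network, objective $\Phi$, accuracy $\Delta$
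>
> 1. Set $\xi=(\Delta/12)^2$. Replace every link exponent by a positive multiple of $\xi/(2L)$ within distance $\xi/L$ of it.
> 2. Cut $\Sigma$ along the lines on which two parallel links have equal length. In each polygon, store the shortest walks of at most one link.
> 3. Repeat $\lceil\log_2L\rceil$ times, in every polygon:
>    - For each pair of nodes, form the concatenations of two stored walks that join them.
>    - Cut the polygon along every line on which two such candidates tie.
>    - In each piece, store the candidate that is shortest at an interior point.
> 4. Evaluate $\Phi$ to within $\Delta/8$ on all stored source–destination walks.
>
> **Output:** the walk with the largest computed value

### B. Complexity Analysis

All proofs are in the Appendix.

**Theorem 1 (Upper bound).** *For either objective, Algorithm 1 returns a $\Delta$-optimal path in time $L^{O(\log L)}\,\mathrm{poly}(B,\log(1/\Delta))$. In particular, a path of exactly maximum fidelity can be found in time $L^{O(\log L)}\,\mathrm{poly}(B)$. A $\Delta$-optimal path can also be found in time $\mathrm{poly}(L,B,1/\Delta)$.*

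Thus the problem is not NP-hard unless every problem in NP has a quasi-polynomial algorithm. A lower bound has to come from a reduction of superpolynomial size.

## V. A Matching Lower Bound

This section encodes a formula on $N$ variables in a network with $2^{O(\sqrt N)}$ links.

### A. Construction Design

A *two-weight graph* is a planar layered directed graph with its source and sink on the outer face. Each edge has rational weights $x_e,y_e\in[-1,1]$. For a source–sink path $k$, let $x(k)$ and $y(k)$ be the total weights, and define

$$\mathrm{slack}(k)=y(k)-x(k)^2 .$$

A path is *tight* if its slack is zero.

It has long been known that small graphs can have quasi-polynomially many extreme paths [11]–[13]. That fact limits only algorithms that enumerate them. A hardness proof needs the extreme paths to lie on one prescribed curve, and it needs a way to remove paths according to the bits of their index. The next lemma provides both.

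**Lemma 2 (Digit graph).** *Let $d\ge1$, $n=2^d$ and $\epsilon=1/(16\cdot27^dn^2)$. In time $2^{O(d)}$ one can build a two-weight graph $G_d$ with the following properties.*

*(a) Every path is tight or has slack at least $\epsilon^{2d+1}$.*

*(b) The tight paths correspond bijectively to the strings $r\in\{0,\dots,n-1\}^d$. The path of $r$ has $x=\sum_i\epsilon^ir_i$.*

*(c) Given $i$ and $A\subseteq\{0,\dots,n-1\}$, one can delete edges in time $2^{O(d)}$ so that the surviving tight paths are exactly those with $r_i\in A$.*

The graph has $2^{O(d)}$ edges, but each tight path encodes $d^2$ bits. A path cannot remember these bits. It keeps only a signed running sum of digits, and it rereads each digit many times to produce the cross terms of $x^2$.

Placing two such graphs in parallel takes the union of their tight strings. Placing them in series and averaging the weights adds the variance of their $x$-values to the slack. This forces both to read the same string, so it takes the intersection.

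**Lemma 3 (Formula graph).** *Given a 3-CNF formula on $N$ variables, one can build in time $2^{O(\sqrt N)}$ a two-weight graph and a number $\gamma\in(0,1)$ with $\log(1/\gamma)=O(N)$. Every path is tight or has slack at least $\gamma$, and a tight path exists if and only if the formula is satisfiable.*

It remains to turn slack into a physical objective. Any objective with a suitably curved level set will do.

**Lemma 4 (From slack to utility).** *Let $\Psi$ be three times continuously differentiable near $z_0\in\mathbb R^2$. Suppose that vectors $\tau,\nu$ satisfy, at $z_0$,*

$$\nabla\Psi\cdot\tau=0,\qquad \kappa:=\tfrac12\tau^{\mathsf T}\nabla^2\Psi\,\tau>0,\qquad \nabla\Psi\cdot\nu=-\kappa .$$

*Take the graph of Lemma 3, and let $R$ be the number of edges on each of its paths. For a sufficiently small constant $\beta>0$, put $\eta=\beta\gamma/R^3$ and*

$$z_e=z_0/R+\eta x_e\tau+\eta^2y_e\nu+\zeta_e,\qquad\|\zeta_e\|\le\eta^3 .$$

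*If a tight path exists, then every path whose value $\Psi(\sum_ez_e)$ is within $\kappa\eta^2\gamma/2$ of the maximum is tight.*

The arbitrary terms $\zeta_e$ leave room for rounding the link parameters.

### B. Complexity Analysis

**Theorem 5 (Lower bound).** *Assume ETH. Fix any two of the four noise models and either objective. There is a constant $c>0$ such that no algorithm finds a $\Delta$-optimal path in all networks made of these two models in time*

$$\mathrm{poly}(L,B,\log(1/\Delta))\cdot L^{c\log L},$$

*and none does so in time $\mathrm{poly}(L,B)\cdot\Delta^{-c}$. This holds for directed and for undirected planar networks with $B=O(\log^2L)$ whose best path has fidelity above $0.99$ and SKF above $0.9$.*

Theorems 1 and 5 give a dichotomy under ETH. With one noise model, the best path takes polynomial time. With two, three or four, it takes time $L^{\Theta(\log L)}$.

The hard instances have $\Delta=2^{-\Theta(\log^2L)}$. Some such restriction is necessary, by the last part of Theorem 1.

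## VI. Consequences for Learning and for Classical Routing

### A. Learning the Best Path under Mixed Noise

Theorem 5 applies even to a learner that receives every link parameter for free. No benchmarking method can therefore remove the cost of `BestPath`. The quantum cost of learning, however, stays polynomial.

**Corollary 6.** *Let $L_{\max}$ be a known bound on the path length. Suppose that one link use lets the learner send an eigenstate of $X$, $Y$ or $Z$ across a link and measure it, with noiseless operations. For either objective, a $\Delta$-optimal path can be found with probability at least $1-\delta$ from*

$$O\!\left(\frac{L\,L_{\max}^2}{\Delta^2}\,\log^2\frac2\Delta\,\log\frac{2L}\delta\right)$$

*link uses, in time $\mathrm{poly}(L,1/\Delta,\log(1/\delta))$.*

Up to logarithms, this is the link-level bound of [1] when all link gaps equal $\Delta$.

### B. Stochastic and Multiplicative Shortest Paths

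Let every edge carry positive rationals $(a_e,b_e)$, and let $a(k)$ and $b(k)$ be their totals on a path $k$.

**Corollary 7.** *Under ETH, none of the following problems can be solved exactly in time $L^{o(\log L)}\mathrm{poly}(B)$, even on planar acyclic graphs with $L$ edges and $B$-bit data.*

1. *Maximize the probability of arriving by a deadline, when the delays are independent Gaussians with means $a_e$ and variances $b_e$. The deadline may be assumed to exceed the mean of every path.*
2. *Minimize the mean plus the standard deviation, $a(k)+\sqrt{b(k)}$.*
3. *Minimize the product $a(k)\,b(k)$.*

The first bound matches the quasi-polynomial algorithm of [9].

## VII. Related Works

Van Meter et al. [3] applied Dijkstra's algorithm to repeater networks. For Werner links, fidelity is a monotone function of an additive length, and recent routing work relies on this [17]. LinkSelFiE [4] and the algorithms of [1] learn one depolarizing parameter per link or path. SCOPE [18] learns Pauli error parameters from syndromes, which is the kind of input that our model takes.

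The closest quantum routing work is that of Bacciottini et al. [16]. They optimize utilities of rate and fidelity, and show that enumerating supported solutions is exact for convex fidelity profiles. We know of no earlier lower bound for routing over a mixture of standard noise models.

Gusfield [10] bounded the number of breakpoints of a parametric shortest path by a quasi-polynomial, and Barth et al. [14] extended the bound to several parameters. Carstensen [11] and Mulmuley and Shah [12] gave matching examples. Gajjar and Radhakrishnan [13] made the examples planar.

Lemma 2 takes two ideas from this line of work. The recursion that stores a running sum of digits comes from [11], [12]. The convex penalty on slopes, which makes crossings harmless, comes from [13]. What we add is a construction whose extreme paths lie exactly on a parabola, and its use to evaluate Boolean formulas.

Nikolova et al. [9] solved the Gaussian deadline problem by enumerating extreme paths. Their quasi-polynomial lower bound applies to that enumeration, whereas Corollary 7 applies to all algorithms under ETH. Approximation schemes are known for this problem and its relatives [15], [19], [20], and the last part of Theorem 1 uses the same standard rounding.

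## VIII. Conclusion

This paper determined, under ETH, the complexity of finding the best path in a quantum network that mixes standard noise models. Two models already raise it from polynomial to $L^{\Theta(\log L)}$, for fidelity and for SKF, while approximate routing and learning remain efficient. The upper bounds do not cover coherent errors or purification along the path. The constant in the exponent is also left open.

## References

[1] X. Wang, M. Liu, X. Liu, Z. Li, M. Hajiesmaili, J. C. S. Lui, and D. Towsley, "Learning best paths in quantum networks," arXiv:2506.12462, 2025.

[2] S. Wehner, D. Elkouss, and R. Hanson, "Quantum internet: A vision for the road ahead," *Science*, 2018.

[3] R. Van Meter, T. Satoh, T. D. Ladd, W. J. Munro, and K. Nemoto, "Path selection for quantum repeater networks," *Networking Science*, 2013.

[4] M. Liu, Z. Li, X. Wang, and J. C. S. Lui, "LinkSelFiE: Link selection and fidelity estimation in quantum networks," *IEEE INFOCOM*, 2024.

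[5] J. Helsen and S. Wehner, "A benchmarking procedure for quantum networks," *npj Quantum Information*, 2023.

[6] M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information*, Cambridge University Press, 2000.

[7] P. W. Shor and J. Preskill, "Simple proof of security of the BB84 quantum key distribution protocol," *Physical Review Letters*, 2000.

[8] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *Journal of Computer and System Sciences*, 2001.

[9] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic shortest paths via quasi-convex maximization," *ESA*, 2006.

[10] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, UC Berkeley, 1980.

[11] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[12] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *Journal of Computer and System Sciences*, 2001.

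[13] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," *FOCS*, 2019.

[14] F. Barth, S. Funke, and C. Proissl, "An upper bound on the number of extreme shortest paths in arbitrary dimensions," *ESA*, 2022.

[15] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," *FOCS*, 2000.

[16] L. Bacciottini, S. Maji, D. Towsley, and G. Vardoyan, "Utility-based path selection and configuration in quantum networks via layered shortest paths," arXiv:2609.16198, 2026.

[17] N. Lavi, N. Gutman, I. Kaminer, and A. Orda, "One-shot routing in quantum networks," arXiv:2609.29752, 2026.

[18] X. Fan, Z. Wang, A. Tiwari, and H. Gupta, "SCOPE: A syndrome-driven control plane for QEC-enabled quantum networks," arXiv:2606.08873, 2026.

[19] E. Nikolova, "Approximation algorithms for reliable stochastic combinatorial optimization," *APPROX*, 2010.

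[20] V. Goyal, L. Genc-Kaya, and R. Ravi, "An FPTAS for minimizing the product of two non-negative linear cost functions," *Mathematical Programming*, 2011.

## Appendix

### A. Proof for Algorithm 1 (Theorem 1)

Step 1 changes each path exponent by at most $\xi$. By (P2), it changes each path value by at most $\Delta/4$. From now on we use the rounded exponents, which are all positive.

*1) Correctness.* After $i$ repetitions of Step 3, each stored walk is shortest, throughout its closed polygon, among the walks of at most $2^i$ links with the same ends. Indeed, a walk of at most $2^{i+1}$ links splits into two walks of at most $2^i$ links. The order of the candidates is constant inside each new piece, and optimality extends to the boundary by continuity. The final walks are therefore shortest walks. They are simple because all lengths are positive.

Let $k^*$ be a best path for the rounded exponents. By (P1), $-\nabla\Phi(\boldsymbol\theta(k^*))$ is a positive multiple of some $\boldsymbol\mu\in\Sigma$. Let $k$ be the path stored in a polygon containing $\boldsymbol\mu$. Convexity gives

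$$\Phi(\boldsymbol\theta(k))\ge\Phi(\boldsymbol\theta(k^*))+\nabla\Phi(\boldsymbol\theta(k^*))\cdot(\boldsymbol\theta(k)-\boldsymbol\theta(k^*))\ge\Phi(\boldsymbol\theta(k^*)).$$

The total loss from rounding and evaluation is at most $2\cdot\Delta/4+2\cdot\Delta/8<\Delta$.

*2) Complexity.* We may assume that there are at most $2L$ nodes. Each round cuts a polygon by $O(L^4)$ lines, one for each pair of ends and pair of midpoints. This produces $O(L^8)$ pieces, so there are $L^{O(\log L)}$ polygons in total. The coefficients of each line are differences of the weights of two walks with at most $2L$ links. All coordinates therefore have polynomially many bits.

Path fidelities are integer multiples of $1/(6Q)$, where $Q\le2^{3LB}$ is the product of all input denominators. Taking $\Delta=2^{-3LB-3}$ gives an exact optimum.

*3) Approximation scheme.* After Step 1, cap accumulated exponents at a grid value just above $\ln(1/\xi)$. Search the graph whose states consist of a node and a capped exponent triple. It has $\mathrm{poly}(L,1/\Delta)$ states.

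For each triple reachable at the destination, keep one walk and delete its cycles, which cannot increase an exponent. The path obtained from the triple of $k^*$ has each $\lambda_j$ at least $\lambda_j(k^*)-\xi$. By (P1) and (P2), it loses at most a further $\Delta/4$. Step 4 applied to these paths returns a $\Delta$-optimal one. ∎

### B. Proof for the Digit Graph (Lemma 2)

We define a schedule for reading digits, prove an identity for its weights, and then draw it in the plane.

*1) Schedule.* Let $W_0$ be the empty word, and let

$$W_i=W_{i-1}\;i^+\;W_{i-1}\;i^-\;W_{i-1}.$$

The letters of $W_d$ are the *steps* $t=1,\dots,T$, where $T=3^d-1$. Step $t$ has a level $i(t)$ and a sign $\sigma_t=\pm1$.

For every $i$, the word $W_d$ consists of $3^{d-i}$ copies of $W_i$, separated by single steps of level greater than $i$. Each copy contains one positive and one negative step of level $i$. Put

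$$w_i=\frac1{2\cdot3^{d-i}},\qquad c_t=\sigma_t\,w_{i(t)}\,\epsilon^{i(t)} .$$

Thus $1/w_i$ is the number of steps of level $i$, and $\tfrac32\,3^{-d}\le w_i\le\tfrac12$.

Let $t$ be a positive step of level $i$. Let $t'$ and $t''$ be the steps immediately before and after the copy of $W_i$ that contains $t$. Define

$$D_t=2\epsilon^i\,(c_{t'}-c_{t''}),$$

where a missing step contributes zero. For negative steps, put $D_t=0$. In both cases $|D_t|\le2\epsilon^{2i(t)+1}$. For every step $t_0$ of level greater than $i$, telescoping gives

$$\sum_{t>t_0,\ i(t)=i}D_t=2\epsilon^i c_{t_0}. \tag{3}$$

*2) Slack of a sequence.* For $\rho\in\{0,\dots,n-1\}^T$, define the running sum $s_t=\sum_{t_0<t}\sigma_{t_0}\rho_{t_0}$ and the weights

$$x(\rho)=\sum_tw_{i(t)}\epsilon^{i(t)}\rho_t,\qquad y(\rho)=\sum_t\Big(w_{i(t)}\epsilon^{2i(t)}\rho_t^2+D_ts_t\rho_t\Big).$$

Let $m_i$ and $V_i$ be the mean and variance of $\rho_t$ over the steps of level $i$. Then $x(\rho)=\sum_i\epsilon^im_i$. Expanding the square gives

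$$y(\rho)-x(\rho)^2=\sum_{i=1}^d\big(\epsilon^{2i}V_i+E_i\big), \tag{4}$$

where

$$E_i=\sum_{i(t)=i}D_ts_t\rho_t-2\epsilon^im_i\sum_{j>i}\epsilon^jm_j .$$

Call level $i$ *consistent* if $V_i=0$. We claim that $E_i=0$ whenever levels $1,\dots,i$ are all consistent.

In that case, every complete copy of $W_i$ or $W_{i-1}$ contributes zero to the running sum. A positive step $t$ of level $i$ is preceded only by such copies and by steps of higher level. Hence

$$s_t=\sum_{t_0<t,\ i(t_0)>i}\sigma_{t_0}\rho_{t_0}.$$

Since $\rho_t=m_i$, exchanging the sums and applying (3) yields

$$\sum_{i(t)=i}D_ts_t\rho_t=m_i\sum_{i(t_0)>i}\sigma_{t_0}\rho_{t_0}\cdot2\epsilon^ic_{t_0}=2\epsilon^im_i\sum_{j>i}\epsilon^jm_j .$$

This proves the claim. In particular, (4) vanishes when all levels are consistent.

For an arbitrary $\rho$, we have $|s_t|\le3^dn$, and at most $3^{d-1}$ steps of level $i$ have $D_t\ne0$. Therefore

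$$|E_i|\le\Big(\tfrac23\,9^d+4\Big)n^2\epsilon^{2i+1}\le2\cdot9^dn^2\epsilon^{2i+1}.$$

Suppose that $i$ is the first inconsistent level. A nonconstant list of $1/w_i$ integers has variance at least $w_i/2$, so $V_i\ge3^{-d}/2$. All terms of (4) with smaller index vanish. Consequently,

$$y(\rho)-x(\rho)^2\ge\epsilon^{2i}\Big(\frac{3^{-d}}2-4\cdot9^dn^2\epsilon\Big)=\frac{3^{-d}\epsilon^{2i}}4\ge\epsilon^{2d+1}. \tag{5}$$

*3) Planar graph.* For each step $t$, integer $s$ and label $\rho\in\{0,\dots,n-1\}$, draw the segment from $(t-1,s)$ to $(t,s+\sigma_t\rho)$, provided that both heights lie in $[-Tn,Tn]$. We call the region between these two abscissas *strip $t$*.

Two segments of a strip can cross only at an abscissa $t-1+p/q$ with $0<p<q<n$. Subdivide every segment at all these abscissas, identify coincident points, and direct the edges to the right. The result is planar and layered, and has $2^{O(d)}$ edges. Each edge inherits the label of its segment and has horizontal length at least $1/n^2$. The source $(0,0)$ and the sink $(T,0)$ lie on the outer face.

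Consider an edge in strip $t$, of level $i$, with label $\rho$, horizontal length $\omega$, and end heights $s$ and $s'$. Give it the weights

$$x_e=w_i\epsilon^i\omega\rho,\qquad y_e=\Big(w_i\epsilon^{2i}-\frac{D_t}2\Big)\omega\rho^2+\frac{D_t}2\big(s'^2-s^2\big).$$

Both lie in $[-1,1]$, since $x_e\le\epsilon n$ and $|y_e|\le\epsilon^2n^2+\epsilon^3T^2n^2$.

Take any source–sink path $k$. Let $\rho_t$ and $U_t$ be the mean and variance of its labels in strip $t$, weighted by horizontal length. The path has integer height at integer abscissas. Hence $\rho_t\in\{0,\dots,n-1\}$, and the path enters strip $t$ at height $s_t$.

For positive steps $(s_t+\rho_t)^2-s_t^2-\rho_t^2=2s_t\rho_t$, and for negative steps $D_t=0$. Summing the edge weights therefore gives

$$x(k)=x(\rho),\qquad y(k)=y(\rho)+\sum_t\Big(w_{i(t)}\epsilon^{2i(t)}-\frac{D_t}2\Big)U_t . \tag{6}$$

Each coefficient in the last sum is at least $3^{-d}\epsilon^{2d}$. If the path uses two different labels in strip $t$, then $U_t\ge1/(2n^2)$. That strip then adds at least $\epsilon^{2d+1}$ to the slack.

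By (4)–(6), a path has slack at least $\epsilon^{2d+1}$ unless it follows a single segment in each strip and all its levels are consistent. In the remaining case it is tight. Conversely, every string $r$ defines such a path by $\rho_t=r_{i(t)}$, and this path ends at height zero. This proves (a) and (b).

For (c), delete the edges whose label is outside $A$ from all strips of level $i$. ∎

### C. Proof for the Lower Bound (Lemmas 3 and 4, Theorem 5)

*Proof of Lemma 3.* Let $d=\lceil\sqrt N\rceil$. Split the variables into $d$ groups of $d$, padding with unused variables. A string $r$ then encodes an assignment, with the bits of $r_i$ giving the values in group $i$.

By Lemma 2(c), each literal has a subgraph of $G_d$ whose tight paths are exactly the assignments that satisfy it. For each clause, join the graphs of its literals in parallel. Join the $M=O(N^3)$ distinct clause graphs in series, and divide all weights by $M$. These operations preserve planarity and layering, and the size is $2^{O(d)}$.

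Let $(x_j,y_j)$ be the weights, before division, that a path collects in clause $j$. Its slack is

$$\frac1M\sum_j\big(y_j-x_j^2\big)+\frac1{M^2}\sum_{j<j'}(x_j-x_{j'})^2 . \tag{7}$$

If some piece is not tight, the first term is at least $\epsilon^{2d+1}/M$.

Suppose that all pieces are tight but two encode different assignments, which first differ in digit $i$. Their $x$-values differ by at least $\epsilon^i-2n\epsilon^{i+1}\ge\epsilon^d/2$. The second term is then at least $\epsilon^{2d}/(4M^2)$.

In both cases the slack is at least $\gamma=\epsilon^{2d+1}/M^2$, and $\log(1/\gamma)=O(d^2)=O(N)$.

In the only remaining case, all pieces encode one assignment. It satisfies every clause, and (7) is zero. Conversely, any satisfying assignment gives such a path. ∎

*Proof of Lemma 4.* A path has $|x(k)|,|y(k)|\le R$ and

$$\sum_ez_e=z_0+\eta x(k)\tau+\eta^2y(k)\nu+O(R\eta^3).$$

Taylor's theorem gives

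$$\Psi\Big(\sum_ez_e\Big)=\Psi(z_0)-\kappa\eta^2\,\mathrm{slack}(k)+O(\eta^3R^3),$$

with a constant depending only on $\Psi,z_0,\tau,\nu$. Since $\eta^3R^3=\beta\eta^2\gamma$, the error is at most $\kappa\eta^2\gamma/5$ for small $\beta$. Every tight path therefore exceeds every other path in value by at least $3\kappa\eta^2\gamma/5$. ∎

*Proof of Theorem 5.* We proceed in three steps.

*1) Directed networks.* Let $\boldsymbol v,\boldsymbol v'$ be the vectors of the two models. Define

$$\Psi(a,b)=\Phi(a\boldsymbol v+b\boldsymbol v'),\qquad z_0=(10^{-3},10^{-3}).$$

The four vectors $(v_X,v_Z)$ are $(1,1)$, $(1,0)$, $(0,1)$ and $(1,2)$, and no two are proportional. Thus $(a,b)\mapsto(\theta_X,\theta_Z)$ is injective, and both exponents are positive when $a,b>0$. By (P1), $\Psi$ is smooth there, with negative partial derivatives and positive definite Hessian. Hence $\tau,\nu,\kappa$ exist as in Lemma 4. They are fixed elementary constants, computable to any precision in polynomial time.

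Given a formula, build the graph of Lemma 3 and the vectors $z_e$ of Lemma 4. Both coordinates of $z_e$ are positive for small $\beta$. Replace edge $e$ by two links in series, one from each model, whose strengths are these coordinates. For each strength $a$, take $e^{-a}$ to be a rational of $O(N)$ bits, and absorb the rounding in $\zeta_e$. All $\lambda_{\ell,j}$ are then rational.

The network is planar. Every path has total strengths $z_0+O(\eta R)$, so its fidelity exceeds $0.99$ and its SKF exceeds $0.9$.

Choose a rational $\Delta\in[\kappa\eta^2\gamma/4,\ \kappa\eta^2\gamma/2]$. By Lemmas 3 and 4, a $\Delta$-optimal path is tight if and only if the formula is satisfiable. Tightness can be checked exactly in time polynomial in $L$.

*2) Undirected networks.* Now forget the directions. There are $2R$ layers of links, alternating between the two models, and every strength is $10^{-3}/R+O(\eta)$.

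A path that uses a link backwards crosses every layer at least once and some layer at least three times. Its total strengths are therefore at least $z_0-O(\eta R)$ in both coordinates, with an additional $10^{-3}/R$ in one of them. By monotonicity and $\eta R\le\beta/R^2$, its value is at most $\Psi(z_0)-c_1/R$. Here $c_1>0$ is a constant independent of $\beta$, once $\beta$ is small.

Every forward path has value at least $\Psi(z_0)-O(\beta/R^2)$. For small $\beta$, no path with a backward link is $\Delta$-optimal, and the preceding argument applies unchanged.

*3) Running time.* For a constant $C$, the instance satisfies

$$2^{\sqrt N}\le L\le2^{C\sqrt N},\qquad B=O(N),\qquad 1/\Delta\le2^{CN}.$$

In particular, $B=O(\log^2L)$. An algorithm with either running time in the theorem would decide 3-SAT in time $2^{O(\sqrt N)}\cdot2^{c\max(C,C^2)N}$. For sufficiently small $c$, this contradicts ETH. ∎

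### D. Proof for Corollaries 6 and 7

*Proof of Corollary 6.* Send a uniformly random eigenstate of the Pauli operator $j$ across link $\ell$, and measure the same operator. The product of the input and output signs has mean $\lambda_{\ell,j}$.

Choose $\xi=\Theta(\Delta/\log(2/\Delta))$ so that $2h(\xi/2)\le\Delta/4$. Take $O(L_{\max}^2\xi^{-2}\log(2L/\delta))$ samples for each pair $(\ell,j)$, and clip their mean to $[\xi/L_{\max},1]$. By Hoeffding's inequality, all estimates are within $\xi/L_{\max}$ of the truth with probability at least $1-\delta$.

On this event, each product along a path is accurate to within $\xi$. By (P2), each path value is accurate to within $\Delta/4$. Run the approximation scheme of Theorem 1 on the estimates with accuracy $\Delta/2$. It requires only that its inputs lie in $(0,1]$. ∎

*Proof of Corollary 7.* Apply Lemma 4 at $z_0=(1,1)$, rounding each $z_e$ to $O(N)$ bits. In the first problem, take the deadline to be $2$. The arrival probability is then an increasing function of $(2-a)/\sqrt b$.

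The three objectives and their expansions along $\tau$ are as follows.

| $\Psi(a,b)$ | $\tau$ | $\Psi(z_0+s\tau)$ |
|---|---|---|
| $(2-a)/\sqrt b$ | $(-1,2)$ | $1+s^2/2+O(s^3)$ |
| $-a-\sqrt b$ | $(-1,2)$ | $-2+s^2/2+O(s^3)$ |
| $-ab$ | $(1,-1)$ | $-1+s^2$ |

In each case the gradient is nonzero and $\kappa>0$, so a suitable $\nu$ exists. An exact optimizer is therefore tight if and only if the formula is satisfiable. The graph has $2^{O(\sqrt N)}$ edges, so a running time of $L^{o(\log L)}\mathrm{poly}(B)$ would contradict ETH. ∎
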